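\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}
\title{\bfseries\sffamily A Direct Solution of the Two-Charge Ensemble on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shum and Sinclair found the scaling limits of the matrix kernels for a
log-gas of charge one and charge two particles on the circle, with total
charge $N$ and fugacity $Nr$, $r>0$. We give a short, self-contained proof
of their theorem, including the Pfaffian structure on which it rests, and
correct some misprints in its statement. The sum over the states of an arc
solves a linear differential equation in an algebra of anticommuting
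variables. Conjugating by an explicit solution turns each particle into a
product of two linear elements, and the Pfaffian and its entries can then
be read off. One calculation covers both parities of $N$, and gives
convergence at rate $O(N^{-2})$ for fixed $r$ and bounded arguments.
\end{abstract}

{\bf MSC2020:} 60B20, 60G55, 82B23, 15A15, 15A66

{\bf Keywords:} two-charge ensemble, circular ensembles, Pfaffian point
process, ordered exponential, Wick's formula
\vspace{1cm}

The eigenvalues in Dyson's circular orthogonal and symplectic ensembles
(COE and CSE) have joint density proportional to
\[
\prod_{j<k}|\zeta_k-\zeta_j|^{\beta},\qquad |\zeta_j|=1,
\]
with $\beta=1$ and $\beta=4$. At a common temperature, these describe a gas
of unit charges and a gas of double charges. Mixing the two species
therefore leads from one ensemble to the other. Shum and Sinclair \cite{SS}
studied the mixture in which the total charge is fixed and a fugacity
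governs the proportions. Its correlation functions are Pfaffians, and their
main result \cite[Theorem 3.2]{SS} evaluates the scaling limits of the
matrix kernels.

The limit itself is a Riemann sum. The work lies in the Pfaffian formula
and its kernel for finite $N$, for which \cite{SS} refers to the argument
of Rider, Sinclair and Xu \cite{RSX} when $N$ is even, and to \cite{Shum}
when $N$ is odd. That argument follows the usual plan for $\beta=1$
\cite{TW,BS}. One perturbs the weights to form a generating function,
writes it as a Pfaffian by an identity of de Bruijn type, transforms it by
the Pfaffian Cauchy--Binet formula, and expands the result in minors. Odd
$N$ calls for a further calculation with a bordered matrix \cite{Sodd}.

The proof given here needs none of these steps. We keep the particles in
their order along the circle and evaluate each correlation function from
its definition. The unobserved particles between two points $x<y$
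contribute a factor $U(x)^{-1}U(y)$, for an explicit function $U$, and
these factors just conjugate the observed particles. Every entry of every
kernel then comes from a single two-point function by differentiation. The
algebraic prerequisites are the Vandermonde determinant and the definition
of the Pfaffian as a signed sum over pairings. Earlier work and borrowed
ideas are credited in Section~\ref{sec:ack}.

\section{The Two-Charge Model}

Fix an integer $N\ge1$ and a fugacity $X=Nr$ with $r>0$. We parametrize the
unit circle by $\zeta=e^{2\pi ix/N}$, so that the mean charge per unit of
$x$ is one. A state consists of positions $0\le x_1<\dots<x_n<N$ and
charges $q_1,\dots,q_n\in\{1,2\}$ with sum $N$. If $L$ of the charges equal
one, the state has weight
\begin{equation}\label{eq:weight}
X^L\Big(\frac{2\pi}{N}\Big)^n\prod_{j<k}|\zeta_k-\zeta_j|^{q_jq_k}
\end{equation}
with respect to $dx_1\cdots dx_n$. The partition function $Z_N(X)$ is the
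total weight of all states, and dividing by it gives a probability measure.
This is the model of \cite{SS}: the powers of $2\pi/N$ convert $dx$ to arc
length, and ordering the particles accounts for the factorials there.

Throughout, $\nu\in\{0,1\}$ is the parity of $N$, and
\[
\Lambda_N=\Big\{\frac{2j-N-1}{N}: j=1,\dots,N\Big\}.
\]
These are the midpoints of $N$ equal subintervals of $[-1,1]$. Hence, for
an even function $f\in C^2[-1,1]$,
\begin{equation}\label{eq:mid}
\frac1N\sum_{t\in\Lambda_N}f(t)=\int_0^1f(t)\,dt+O\big(N^{-2}\max|f''|\big).
\end{equation}
The first step of our argument recovers the partition function of
\cite[Theorem 1.1]{SS}.

\begin{thm}\label{thm:Z}
For $N\ge1$ and $X>0$,
\[
Z_N(X)=(2\pi X)^{\nu}\prod_{t\in\Lambda_N,\ t>0}2\pi\,\frac{4X^2+N^2t^2}{Nt}.
\]
\end{thm}

\section{Global Statistics}

The limit theorems for the number $L$ of unit charges
\cite[Theorems 2.2 and 2.3]{SS} are not needed for the kernels. We include
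them because they follow from Theorem~\ref{thm:Z} in a few lines.

\begin{thm}\label{thm:global}
Fix $r>0$, let $X=Nr$, and put
\[
\mu=2r\arctan\frac1{2r},\qquad \sigma^2=\mu-\frac{4r^2}{1+4r^2}.
\]
As $N\to\infty$ we have $E[L]/N\to\mu$ and $\mathrm{var}(L)/N\to\sigma^2$,
and the law of $(L-N\mu)/(\sigma\sqrt N)$ tends to the standard normal law.
\end{thm}

\section{Local Statistics}

Take distinct points $\theta_1,\dots,\theta_n$ in a half-open interval of
length $N$, and charges $q_1,\dots,q_n\in\{1,2\}$. The correlation function
$\rho_N(\theta_1,q_1;\dots;\theta_n,q_n)$ is obtained by placing these
particles in \eqref{eq:weight}, summing and integrating over all remaining
particles, and dividing by $Z_N(X)$. If there are $\ell$ unit charges and
$m$ double charges in the list, it is $(2\pi/N)^{\ell+m}R_{\ell,m}$ in the
notation of \cite{SS}.

With $\varphi=\pi(\theta-\psi)t$, define four matrix functions of
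$(t;\theta,\psi)$:
\begin{align*}
\mathbf k^{1,1}&=\frac{r^2}{4r^2+t^2}
\begin{bmatrix} it\sin\varphi&4\cos\varphi\\
-4\cos\varphi&-16i\,t^{-1}\sin\varphi\end{bmatrix},\\
\mathbf k^{1,2}&=\frac{r}{4r^2+t^2}
\begin{bmatrix} it\sin\varphi&\frac12t^2\cos\varphi\\
-4\cos\varphi&-2it\sin\varphi\end{bmatrix},\\
\mathbf k^{2,1}&=\frac{r}{4r^2+t^2}
\begin{bmatrix} it\sin\varphi&4\cos\varphi\\
-\frac12t^2\cos\varphi&-2it\sin\varphi\end{bmatrix},\\
\mathbf k^{2,2}&=\frac{1}{4r^2+t^2}
\begin{bmatrix} it\sin\varphi&\frac12t^2\cos\varphi\\
-\frac12t^2\cos\varphi&-\frac i4t^3\sin\varphi\end{bmatrix}.
\end{align*}
At $t=0$ we read $t^{-1}\sin\varphi$ as $\pi(\theta-\psi)$, so all entries
are smooth and even in $t$. Also put
\[
\mathbf E^{1,1}(\theta,\psi)=
\begin{bmatrix}0&0\\0&2\pi i\sgn(\theta-\psi)\end{bmatrix},
\qquad \mathbf E^{1,2}=\mathbf E^{2,1}=\mathbf E^{2,2}=0,
\]
where $\sgn0=0$.

\begin{thm}\label{thm:pf}
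For every $N\ge1$ and $r>0$, and for points and charges as above,
\[
\rho_N(\theta_1,q_1;\dots;\theta_n,q_n)
=\Pf\big[\mathbf K_N^{q_j,q_k}(r;\theta_j,\theta_k)\big]_{j,k=1}^n,
\]
where
\[
\mathbf K_N^{q,q'}(r;\theta,\psi)
=\frac1N\sum_{t\in\Lambda_N}\mathbf k^{q,q'}(t;\theta,\psi)
+\mathbf E^{q,q'}(\theta,\psi).
\]
\end{thm}

The main theorem of Shum and Sinclair replaces the sum by an integral.

\begin{thm}\label{thm:main}
Fix $r>0$. As $N\to\infty$ through all positive integers,
$\mathbf K_N^{q,q'}(r;\theta,\psi)$ converges to
\[
\mathbf K^{q,q'}(r;\theta,\psi)
=\int_0^1\mathbf k^{q,q'}(t;\theta,\psi)\,dt+\mathbf E^{q,q'}(\theta,\psi),
\]
with error $O(N^{-2})$ uniformly for bounded $\theta-\psi$. For distinct
real $\theta_1,\dots,\theta_n$,
\[
\lim_{N\to\infty}\rho_N(\theta_1,q_1;\dots;\theta_n,q_n)
=\Pf\big[\mathbf K^{q_j,q_k}(r;\theta_j,\theta_k)\big]_{j,k=1}^n.
\]
\end{thm}

In the notation of \cite{SS}, the first row of $\mathbf K^{q,q'}$ is
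$(DS^{q,q'},S^{q,q'})$ and its lower right entry is $IS^{q,q'}$. Our
normalization is the one used in the last subsection of that paper: a
factor $2\pi/N$, together with a diagonal rescaling that preserves
Pfaffians. The formulas above are those of \cite[Theorem 3.2]{SS} with
three misprints corrected.
\begin{itemize}
\item The jump in $IS^{1,1}$ is printed as $2\pi\sgn(\psi-\theta)$ and must
be multiplied by $-i$. Without this factor the two-point function
$S^{1,1}(\theta,\theta)^2-S^{1,1}(\theta,\psi)^2
-DS^{1,1}(\theta,\psi)IS^{1,1}(\theta,\psi)$ would not be real.
\item The integrals for $DS^{1,2}$ and $IS^{1,2}$ carry a factor $r$ rather
than $r^2$. This agrees with the relations $DS^{1,2}=DS^{1,1}/r$ and
$IS^{1,2}=-2DS^{1,1}/r$ printed beside them.
\item The arguments are exchanged in
$\mathbf K^{2,1}(r;\theta,\psi)=-\mathbf K^{1,2}(r;\psi,\theta)^{\tr}$, as
they are in the finite $N$ formula of \cite{SS}.
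\end{itemize}

The classical ensembles appear at the two ends of the range of $r$.

\begin{cor}\label{cor:ends}
Fix $\theta$ and $\psi$. As $r\to\infty$,
\[
\mathbf K^{1,1}\longrightarrow\int_0^1
\begin{bmatrix}\frac i4t\sin\varphi&\cos\varphi\\
-\cos\varphi&-4i\,t^{-1}\sin\varphi\end{bmatrix}dt+\mathbf E^{1,1},
\]
and the other three kernels tend to zero. As $r\to0^+$,
\[
\mathbf K^{2,2}\longrightarrow\int_0^1
\begin{bmatrix}i\,t^{-1}\sin\varphi&\frac12\cos\varphi\\
-\frac12\cos\varphi&-\frac i4t\sin\varphi\end{bmatrix}dt,
\]
and every limiting correlation function involving a unit charge tends to
zero pointwise.
\end{cor}

As observed in \cite{SS}, these are forms of the bulk kernels of the COE
and of the CSE, the latter at density $1/2$. We state the last assertion
for correlation functions because the single entry $S^{2,1}$ does not
vanish as $r\to0^+$. On the diagonal it equals $2\arctan(1/(2r))$.

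\section{Acknowledgments}\label{sec:ack}

The theorems above are due to Shum and Sinclair \cite{SS}; what is offered
here is the proof. The mixture with a fixed number of each species was
introduced by Forrester in 1984, and its general correlation functions are
computed in \cite[\S6.7]{For}. The version on the line with a fugacity is
that of \cite{RSX}. Another short route to Pfaffian correlations, on finite
state spaces, is the one of Borodin and Rains \cite{BR}. It uses
complementary Pfaffian minors and the inverse of a block matrix.

Anticommuting variables are an established tool in this subject. Hastings
\cite{Has} used fermions for the COE and CSE. Sommers and Wieczorek
\cite{SW} used Grassmann variables and Wick's formula \cite{Wick} for the
real Ginibre ensemble, with an extra variable for odd size. Both obtain the
correlations by differentiating a generating functional. Partition
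functions of gases with several charges are computed in the exterior
algebra by Sinclair \cite{Smulti} and by Wolff and Wells \cite{WW}. Our
generator $\gamma$ is the additional fermion of Kac and van de Leur. Van de
Leur \cite{vdL} represents $\beta=1$ partition functions of both parities
by a group element of the same shape as our $U$.

The step we have not found in this literature is to let that element depend
on the endpoint of an arc and to conjugate the observed particles by it.
This is what removes the generating functional. As a general device it is
the interaction picture of quantum mechanics. The proof of
Theorem~\ref{thm:global} is the classical argument for generating
polynomials with real roots \cite{Har}, and much finer results on $L$ are
given in \cite{DHR}.

\section{Proofs}

The main theorem is proved in Sections~\ref{sec:Z}, \ref{sec:pf} and
\ref{sec:main}. We write $c=2\pi r$, and sums and products over $t$ are
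taken in $\Lambda_N$.

Let $\mathcal A$ be the complex algebra with generators $\gamma$ and $e_t$
($t\in\Lambda_N$), in which distinct generators anticommute, $e_t^2=0$ and
$\gamma^2=-1$. The ordered products of distinct generators form a basis.
Let $\tau$ be the linear functional that sends $\gamma^{\nu}\prod_te_t$
(with $t$ increasing) to $i^{-N(N-1)/2}$ and kills the other basis
monomials. When $N$ is even, $0\notin\Lambda_N$ and we set $e_0=0$.

We use the following rules freely. If $u$ and $\tilde u$ are linear
combinations of the $e_t$, then $u^2=0$, the product
$(\gamma u)(\gamma\tilde u)=u\tilde u$ is central, and $\gamma u$ commutes
with each $e_t$ and anticommutes with $\gamma$.

\subsection{The Proof of Theorem~\ref{thm:Z}}\label{sec:Z}

\paragraph{The weight as a product.}
Put
\[
v(x)=\sum_te^{i\pi tx}e_t,\qquad a_1=c\gamma v,\qquad a_2=vv',
\qquad a=a_1+a_2.
\]
For $0\le x_1<\dots<x_N<N$, the Vandermonde determinant gives
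\[
v(x_1)\cdots v(x_N)=\prod_{j<k}2i\sin\frac{\pi(x_k-x_j)}N\,\prod_te_t
=i^{N(N-1)/2}\prod_{j<k}|\zeta_k-\zeta_j|\,\prod_te_t.
\]
To make a double charge, place two neighboring points at $x$ and
$x+\epsilon$, divide by $\epsilon$, and let $\epsilon\to0^+$. On the left
this produces $a_2(x)$. On the right the distance between the two points is
replaced by $2\pi/N$. Since $c=2\pi X/N$, the weight \eqref{eq:weight} is
therefore
\begin{equation}\label{eq:word}
\tau\big(a_{q_1}(x_1)\cdots a_{q_n}(x_n)\big).
\end{equation}
This expression vanishes when the total charge is not $N$, so we may forget
that constraint. The sum over all arrangements of particles in an arc is
then
\[
T(x,y)=\sum_{n\ge0}\ \int_{x<x_1<\dots<x_n<y}a(x_1)\cdots a(x_n)\,
dx_1\cdots dx_n,
\]
in which the terms with $n>N$ are zero, and $Z_N(X)=\tau(T(0,N))$. We have
$T(x,x)=1$ and $\partial_yT(x,y)=T(x,y)a(y)$. Hence
\begin{equation}\label{eq:T}
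T(x,y)=U(x)^{-1}U(y)
\end{equation}
for any invertible solution of $U'=Ua$.

\paragraph{An explicit solution.}
Let
\[
p(x)=\sum_{t\ne0}\frac{e^{i\pi tx}}{i\pi t}\,e_t,\qquad
g=1+c\gamma p,\qquad h=c\gamma e_0+c^2p\,(v+e_0)+vv'.
\]
Then $p'=v-e_0$ and $g^{-1}=1-c\gamma p$. Using $p^2=0$ and
$e_0p=-pe_0$, we find
\[
hg+g'=\big(c\gamma e_0+c^2pv+vv'g\big)+c\gamma(v-e_0)
=c\gamma v+c^2pv+vv'g=ga.
\]
The values of $h$ commute with one another, since each is $c\gamma e_0$
plus a central element. So we may take
\begin{equation}\label{eq:U}
U(x)=\exp\Big(\int_0^xh\Big)\,g(x).
\end{equation}

\paragraph{Closing the circle.}
We have $U(0)=g(0)$ and $U(N)=\Omega\,g(N)$, where $\Omega=\exp\int_0^Nh$.
The two factors $g$ cancel under $\tau$:
\begin{equation}\label{eq:close}
\tau\big(U(0)^{-1}A\,U(N)\big)=\tau(A\Omega)
\qquad\text{for all }A\in\mathcal A.
\end{equation}
Indeed, a monomial $B$ can contribute to $\tau(B\gamma e_t)$ or
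$\tau(\gamma e_tB)$ only if it contains $\gamma$ for even $N$, and omits
$\gamma$ for odd $N$. Thus
$\tau(B\gamma e_t)=(-1)^{N-1}\tau(\gamma e_tB)$. As $p(N)=(-1)^{N-1}p(0)$,
we get $\tau(Bg(N))=\tau(g(0)B)$ for all $B$, which gives \eqref{eq:close}.

Every nonconstant exponential in $h$ has period $N$ and integrates to zero.
Collecting the constant terms,
\[
\int_0^Nh=Nc\,\gamma e_0
+N\sum_{t\ne0}\Big(\frac{ic^2}{\pi t}+i\pi t\Big)e_{-t}e_t.
\]
The monomials here commute and have square zero, so
\begin{equation}\label{eq:Omega}
\Omega=(1+\lambda_0\gamma e_0)\prod_{t>0}(1+\lambda_te_{-t}e_t),
\qquad \lambda_0=2\pi Nr,\quad
\lambda_t=2\pi iN\,\frac{4r^2+t^2}{t}\quad(t\ne0).
\end{equation}
Now $Z_N(X)=\tau(\Omega)$ by \eqref{eq:T} and \eqref{eq:close}. This number
is positive, and by \eqref{eq:Omega} its modulus is
$\lambda_0^{\nu}\prod_{t>0}|\lambda_t|$. \qed

\subsection{The Proof of Theorem~\ref{thm:global}}

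Put $b_t=4r^2/(4r^2+t^2)$. By Theorem~\ref{thm:Z},
\[
E[z^L]=\frac{Z_N(zX)}{Z_N(X)}=z^{\nu}\prod_{t>0}(1-b_t+b_tz^2).
\]
So $(L-\nu)/2$ is distributed as a sum of independent Bernoulli variables
with means $b_t$, $t>0$. By \eqref{eq:mid},
\[
E[L]=\sum_tb_t=N\mu+O(N^{-1}),\qquad
\mathrm{var}(L)=2\sum_tb_t(1-b_t)=N\sigma^2+O(N^{-1}),
\]
where $\sigma^2=2\int_0^1b_t(1-b_t)\,dt>0$. The summands are bounded and
the variance diverges, so Lindeberg's central limit theorem applies. \qed

\subsection{The Proof of Theorem~\ref{thm:pf}}\label{sec:pf}

The matrix in the theorem is antisymmetric. Neither side of the asserted
identity changes if we translate all the points, or relabel the particles
(which permutes rows and columns in pairs). We may therefore assume that
$0\le\theta_1<\dots<\theta_n<N$.

\paragraph{Conjugating the particles.}
Write $\av A=\tau(A\Omega)/\tau(\Omega)$. Summing \eqref{eq:word} over the
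unobserved particles in each gap, and then using \eqref{eq:T} and
\eqref{eq:close}, gives
\begin{align}
\rho_N&=\frac1{Z_N(X)}\,\tau\big(T(0,\theta_1)\,a_{q_1}(\theta_1)\,
T(\theta_1,\theta_2)\cdots a_{q_n}(\theta_n)\,T(\theta_n,N)\big)\notag\\
&=\big\langle(Ua_{q_1}U^{-1})(\theta_1)\cdots
(Ua_{q_n}U^{-1})(\theta_n)\big\rangle.\label{eq:rho}
\end{align}
By \eqref{eq:U}, $U(x)$ is a central element times
$(1+cx\gamma e_0)(1+c\gamma p(x))$, so it commutes with $v$ and $v'$. For
$u$ in the span of the $e_t$ we have
$(1+\gamma u)\gamma(1-\gamma u)=\gamma+2u$. Hence
\[
w(x):=U(x)\gamma U(x)^{-1}=\gamma+2c\big(xe_0+p(x)\big),\qquad w'=2cv.
\]
It follows that
\[
Ua_1U^{-1}=cwv=-\tfrac12w'w,\qquad Ua_2U^{-1}=vv'=\frac{w'w''}{4c^2}.
\]
To match the normalization of \cite{SS}, put $W=\sqrt{2\pi i}\,w$ and write
these as $Ua_qU^{-1}=f_q\tilde f_q$, where
\begin{equation}\label{eq:f}
f_1=\frac{i}{4\pi}W',\qquad \tilde f_1=W,\qquad
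f_2=\frac1rf_1,\qquad \tilde f_2=-\frac1{8\pi^2r}W''.
\end{equation}
Thus \eqref{eq:rho} is the average of a product of $2n$ linear combinations
of the generators.

\paragraph{The Pfaffian.}
Call $(e_{-t},e_t)$ a \emph{couple} for each $t>0$, and also $(\gamma,e_0)$
if $N$ is odd. By \eqref{eq:Omega}, a product of different couples has
average equal to the product of the corresponding numbers $1/\lambda_t$. A
product of distinct generators that is not made up of whole couples has
average zero. This is because multiplication by $\Omega$ preserves the
parity of the degree in each couple, and cannot remove $\gamma$ when $N$ is
even.

\begin{lemma}[Wick's formula]\label{lem:wick}
If $u_1,\dots,u_{2n}$ are linear combinations of the generators, then
$\av{u_1\cdots u_{2n}}$ is the Pfaffian of the antisymmetric matrix with
entries $\av{u_ju_k}$ for $j<k$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Suppose that
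$u_j=u_{j+1}=u$. Then each side is the scalar $u^2$ times the same
expression with these two factors deleted. For the Pfaffian this holds
because the pairings that do not join $j$ to $j+1$ cancel under the
exchange of $j$ and $j+1$. By induction, the difference of the two sides is
thus an alternating multilinear form. It suffices to evaluate it on
distinct generators, in any order we like. If they consist of whole
couples, list them couple by couple, and both sides equal
$\prod1/\lambda_t$. Otherwise the average is zero and the matrix has a zero
row.
\end{proof}

So $\rho_N$ is the Pfaffian of the antisymmetric matrix that agrees above
the diagonal with $[\mathbf M^{q_j,q_k}(\theta_j,\theta_k)]_{j,k=1}^n$,
where
\[
\mathbf M^{q,q'}(\theta,\psi)=\begin{bmatrix}
\av{f_q(\theta)f_{q'}(\psi)}&\av{f_q(\theta)\tilde f_{q'}(\psi)}\\
\av{\tilde f_q(\theta)f_{q'}(\psi)}&\av{\tilde f_q(\theta)\tilde f_{q'}(\psi)}
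\end{bmatrix}.
\]

\paragraph{The entries.}
The only nonzero averages of two generators are $\av{\gamma^2}=-1$,
$\av{e_{-t}e_t}=1/\lambda_t$ for $t\ne0$, and, if $N$ is odd,
$\av{\gamma e_0}=-\av{e_0\gamma}=1/\lambda_0$. Since
$\lambda_{-t}=-\lambda_t$ for $t\neq0$,
\begin{align}
\av{W(\theta)W(\psi)}
&=2\pi i\bigg(-1-\nu\,\frac{2c(\theta-\psi)}{\lambda_0}
+4c^2\sum_{t\ne0}\frac{e^{-i\varphi}}{\pi^2t^2\lambda_t}\bigg)\notag\\
&=-2\pi i+\frac1N\sum_{t}\frac{r^2}{4r^2+t^2}
\big(-16i\,t^{-1}\sin\varphi\big).\label{eq:WW}
\end{align}
The middle term of the first line has become the term $t=0$ of the second.

This is the lower right entry of $\mathbf M^{1,1}$. By \eqref{eq:f}, its
upper right, lower left and upper left entries follow by applying
$\frac i{4\pi}\partial_\theta$, $\frac i{4\pi}\partial_\psi$, and both.
These operations turn $-16i\,t^{-1}\sin\varphi$ into $4\cos\varphi$,
$-4\cos\varphi$ and $it\sin\varphi$. Therefore
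\[
\mathbf M^{1,1}=\frac1N\sum_t\mathbf k^{1,1}
+\begin{bmatrix}0&0\\0&-2\pi i\end{bmatrix}.
\]
Next, the operator $-\partial^2/(8\pi^2r)$, in either variable, kills the
constant $-2\pi i$ and multiplies the term with index $t$ by $t^2/(8r)$.
With $\mathbf D=\mathrm{diag}\big(1/r,\,t^2/(8r)\big)$ we have
\[
\mathbf k^{1,1}\mathbf D=\mathbf k^{1,2},\qquad
\mathbf D\mathbf k^{1,1}=\mathbf k^{2,1},\qquad
\mathbf D\mathbf k^{1,1}\mathbf D=\mathbf k^{2,2},
\]
so \eqref{eq:f} gives $\mathbf M^{q,q'}=\frac1N\sum_t\mathbf k^{q,q'}$ in
the other three cases.

Finally, the constant $-2\pi i$ lies above the diagonal of the full matrix
only in blocks with $j<k$, where it equals
$2\pi i\sgn(\theta_j-\theta_k)$. The antisymmetric matrix supplied by
Lemma~\ref{lem:wick} is therefore
$[\mathbf K_N^{q_j,q_k}(r;\theta_j,\theta_k)]_{j,k=1}^n$. \qed

\subsection{The Proof of Theorem~\ref{thm:main}}\label{sec:main}

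For fixed $r>0$ and bounded $\theta-\psi$, the entries of
$\mathbf k^{q,q'}$ are even in $t$ and have uniformly bounded second
derivatives on $[-1,1]$. So \eqref{eq:mid} gives
$\mathbf K_N^{q,q'}=\mathbf K^{q,q'}+O(N^{-2})$. Fixed points $\theta_j$
lie in $[-N/2,N/2)$ for large $N$, and a Pfaffian is a polynomial in its
entries. The limit of $\rho_N$ now follows from Theorem~\ref{thm:pf}. \qed

\subsection{The Proof of Corollary~\ref{cor:ends}}

As $r\to\infty$, the scalar prefactor of $\mathbf k^{1,1}$ tends to $1/4$
and the other three prefactors tend to zero, uniformly on $[0,1]$.

As $r\to0^+$, use the bounds
\[
|\sin\varphi|\le\pi|\theta-\psi|\,t,\qquad
\frac{t^2}{4r^2+t^2}\le1,\qquad
\int_0^1\frac{r\,dt}{4r^2+t^2}\le\frac\pi4.
\]
They give the limit of $\mathbf K^{2,2}$ by dominated convergence. They
also show that all entries of all four kernels stay bounded, while the
first rows of $\mathbf K^{1,1}$ and $\mathbf K^{1,2}$ are $O(r)$. A unit
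charge thus contributes a row of size $O(r)$ to the matrix in
Theorem~\ref{thm:main}, and the Pfaffian tends to zero. \qed

\end{document}
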